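# The information carried by high-order spiking moments in linear Hawkes networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the Fisher information in the spike trains of a stationary linear Hawkes network is spread over the orders of their moments. When all neurons are recorded, the fraction of the information missed by the moments of order at most $p$ decays at least geometrically in $p$. The estimate involves only upper and lower bounds on the driving intensities, and upper bounds on the kernels and the recurrent amplification. It is thus uniform over network sizes and smooth parametrizations. For the drive of a given neuron, the loss lies between two geometric sequences when there is a loop upstream. At depth $D$ in a feedforward network with bounded memory, its logarithm is $-p\log^{(D)}p+O(p)$, where $\log^{(D)}$ is the $D$-fold logarithm. A neuron with a rectangular self-kernel is solved in closed form. Under weak drive, the order needed to estimate that drive efficiently diverges as the inverse distance to criticality. Finally, geometric decay persists with hidden neurons, Poisson-cluster inputs and imperfect spike detection, under exponential-tail and smoothness assumptions.

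## 1 Introduction

Much of what is known about neuronal circuits has been inferred from firing rates and cross-correlograms. Whether these summaries are enough is an old debate. Pairwise statistics describe some populations well (Schneidman et al. 2006), while other recordings show clear structure at higher orders (Shimazaki et al. 2015). This calls for a model in which the contribution of each order can be measured.

The linear Hawkes network (Hawkes 1971) is a natural candidate, because its moments can be computed at every order (Jovanović et al. 2015; Ocker et al. 2017). Gilson and Pfister (2018) studied how moments propagate through such a network from correlated inputs, and left open whether the high orders help in estimating parameters. Here we answer a quantitative form of their question. Let $I$ be the Fisher information per unit time, and let $I_p$ be the part accessible to moments of order at most $p$. How large is $I-I_p$, and how does it depend on the connectivity?

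Earlier work mainly treats the likelihood or the lowest orders. Ogata (1978) established the asymptotics of maximum likelihood for complete recordings. The first two orders identify a fully recorded network (Bacry and Muzy 2016) and yield spectral estimators (Cheysson and Lang 2022). Third-order cumulants have been used to recover weights (Achab et al. 2018) and to separate excitation from a common signal (Jung and Lee 2026). Davis and Kresin (2026) study likelihood and generalized moment estimators for networks with bounded memory. In general, moment estimators are efficient when the score lies in the closed span of the moment conditions (Carrasco and Florens 2014). To our knowledge, no rate in $p$ was known for Hawkes networks, even for one neuron.

There are two difficulties. First, the score involves the inverse of the firing intensity, which has exponential tails in a recurrent network. Ordinary polynomial approximation of $1/(1+x)$ under an exponential weight converges only like $e^{-c\sqrt p}$. We obtain geometric rates by using the discreteness of spikes, which also causes the atomic contributions emphasized by Gilson and Pfister. Second, with hidden neurons the score is not explicit and depends on the entire recording. We localize it by means of silent periods.

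We prove four theorems. Theorem 1 computes every $I_p$ for one self-exciting neuron and exhibits a transition near criticality. Theorem 2 bounds the relative loss for fully recorded networks, uniformly in their size. Theorem 3 shows that loops and depth determine the rate of decay for the drive of a neuron. Theorem 4 extends the geometric decay to partial recordings whose cascades have exponential tails and depend smoothly on the parameter.

## 2 Results

The activity of $n$ neurons is $y=(y_1,\dots,y_n)$, where $y_i$ is a sum of Dirac deltas at the spike times. Angular brackets denote expectations, and $\|X\|_r=\langle|X|^r\rangle^{1/r}$. For a statistic $F$ of the spike trains, $F(t)$ is the same statistic with the time origin moved to $t$. Omitted time arguments are zero. Positive constants $c$ and $C$ may change from line to line.

**Definition 1 (Hawkes network).** The network is the stationary point process with conditional intensities

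$$\nu_i(t)=\lambda_i+\sum_j(\epsilon_{ij}*y_j)(t).$$

The kernels are non-negative and vanish outside $(0,\tau]$, where the memory $\tau$ may be infinite. The matrix $W_{ij}=\int\epsilon_{ij}$ has spectral radius less than one. For some $K\ge1$,

$$1/K\le\lambda_i\le K,\qquad \epsilon_{ij}(t)\le K,\qquad \sum_jW_{ij}\le K. \tag{1}$$

Equivalently, spontaneous spikes occur at the rates $\lambda_i$, and a spike of $j$ at time $s$ has children in $i$ with Poisson intensity $\epsilon_{ij}(t-s)$ (Hawkes and Oakes 1974). A spike and its descendants form a *cascade*. In this section all neurons are recorded, so afferent kernels are simply a block of $\epsilon$.

Let the network depend on a real parameter $\theta$, with derivatives denoted by dots. We assume that $\lambda$ is differentiable, and that $\epsilon$ is differentiable in $L^1$ with $\dot\epsilon$ a bounded function. With $\dot\nu_i=\dot\lambda_i+\sum_j\dot\epsilon_{ij}*y_j$, the Fisher information per unit time is (Ogata 1978)

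$$I=\sum_i\langle\dot\nu_i^2/\nu_i\rangle.$$

**Notation 1 (Filters).** A *filter* is a vector $g=(g_1,\dots,g_n)$ of bounded integrable functions of time. We write $y[g]=\sum_i\int g_iy_i\,dt$, and $|g|_r$ for the $L^r$ norm over neurons and time.

**Definition 2 (Information up to order $p$).** Let $\mathcal M_p$ be the space of polynomials of degree at most $p$ in variables $y[g]$ with compactly supported filters. Put $\sigma^2(F)=\int\mathrm{Cov}(F,F(t))\,dt$ and

$$I_p=\sup_{F\in\mathcal M_p}\frac{(\partial_\theta\langle F\rangle)^2}{\sigma^2(F)}=\sup_{F\in\mathcal M_p}\big\{2\,\partial_\theta\langle F\rangle-\sigma^2(F)\big\}, \tag{2}$$

with the convention $0/0=0$.

The mean of $F\in\mathcal M_p$ is a linear functional of the moments $\langle y_{i_1}(t_1)\cdots y_{i_r}(t_r)\rangle$ with $r\le p$. The ratio in Eq. (2) is the inverse asymptotic variance obtained by matching the time average of $F$ to its mean (Hansen 1982). Thus $I_p/I$ is the best efficiency of moment matching up to order $p$. For several parameters, inequalities that hold in every direction are inequalities between information matrices.

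**Notation 2 (Recurrent amplification).** Define

$$(\mathcal Tg)_j(t)=\sum_i\int\epsilon_{ij}(s)g_i(t+s)\,ds,\qquad \mathcal R=\sum_{k\ge0}\mathcal T^k.$$

Let $m$ be the largest row or column sum of $(1-W)^{-1}$. On $L^1$, $L^2$ and $L^\infty$, the norm of $\mathcal R$ is at most $m$, and those of $\mathcal T$ and $\mathcal R-1$ are at most $m-1$. Let $\kappa=|\mathcal R\mathbf 1_{[-\tau,0)}|_\infty$ be the largest mean number of spikes that a cascade places in one memory window. Then $1\le\kappa\le m$.

**Property 1.** Call a filter $f$ *small* if $\sup\mathcal R|f|<1/(8m)$. For small $f$, the equation

$$u=f+\mathcal T(e^u-1) \tag{3}$$

has a unique solution with $|u|_\infty\le1/(4m)$. It is a filter that depends analytically on $f$, and

$$\Lambda(f):=\log\langle e^{y[f]}\rangle=\sum_i\lambda_i\int(e^{u_i}-1)\,dt\le4Km|f|_1. \tag{4}$$

Write $\langle X\rangle_f=\langle Xe^{y[f]-\Lambda(f)}\rangle$. For every affine statistic $A=A_0+y[g]$, the numbers $\langle A^2\rangle_f$ and $\langle A^2\rangle$ differ by a factor of at most $B(1+|f|_1)$, where $B=2(16Km^3)^3$.

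**Proof of Property 1:** Eq. (3) is equivalent to $u=\mathcal Rf+(\mathcal R-1)(e^u-1-u)$. On the stated ball, $|e^u-1-u|\le u^2$ and $|e^u-1|\le2|u|\le1/(2m)$. The right-hand side therefore preserves the ball and contracts by a factor $1/2$ in both $L^\infty$ and $L^1$. This gives existence, uniqueness, analyticity and $|u|_1\le2m|f|_1$.

Consider the sum of $f$ over a cascade truncated at a finite generation. By the branching property, the logarithm of its exponential moment is an iterate of Eq. (3). These iterates are dominated by the solution for $|f|$. Monotone convergence for $|f|$, dominated convergence for $f$, and the Poisson law of the spontaneous spikes give Eq. (4).

Now put

$$\mathcal R_u=(1-\mathcal Te^u)^{-1}=\big(1-(\mathcal R-1)(e^u-1)\big)^{-1}\mathcal R.$$

This operator and its inverse have norm at most $2m$. Its Neumann series converges, since $e^u\le1+1/(2m)$ and $W$ has spectral radius at most $1-1/m$. Hence $\mathcal R_u\phi\ge\phi$ for $\phi\ge0$. Differentiating Eqs. (3) and (4) twice in the direction $g$ yields

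$$\mathrm{Var}_f(A)=\sum_i\lambda_i\int e^{u_i}\big[\mathcal R_u\big((\mathcal R_ug)^2\big)\big]_i\,dt. \tag{5}$$

With $V=16Km^3$, it follows that $|g|_2^2/V\le\mathrm{Var}_f(A)\le V|g|_2^2$. Consequently,

$$|\langle A\rangle_f-\langle A\rangle|=\Big|\int_0^1\mathrm{Cov}_{tf}(A,y[f])\,dt\Big|\le V|f|_2|g|_2.$$

Since $|f|_2^2\le|f|_1$, these bounds give the comparison in both directions. $\square$

**Remark 1.** We use Eqs. (3) and (4) in place of the recurrent mapping in Theorem 2 of Gilson and Pfister (2018). For one neuron with total self-weight $w$, that mapping as printed gives the count variance $\lambda/(1-w)^2$ per unit time. Eq. (5) gives Hawkes' value $\lambda/(1-w)^3$.

For martingale estimating functions, it is classical that the loss of information is a projection error (Heyde 1997). The next result identifies the subspace that corresponds to moments up to order $p$.

**Proposition 1 (The loss as an approximation error).** Let $\mathcal Q_r$ be the space of polynomials of degree at most $r$ in variables $y[g]$ with filters supported in $t<0$. Then

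$$I-I_p=\sum_i\ \inf_{q\in\mathcal Q_{p-1}}\big\langle\nu_i\,(\dot\nu_i/\nu_i-q)^2\big\rangle. \tag{6}$$

**Proof of Proposition 1:** Let $F=y[g_1]\cdots y[g_r]$, with arbitrary filters and $r\le p$. Take $f=\sum_l\zeta_lg_l$ in Eq. (3), put $dM_i=(y_i-\nu_i)\,dt$, and define

$$Z_t=\exp\sum_i\int_{-\infty}^t\big[u_iy_i-(e^{u_i}-1)\nu_i\big]\,ds.$$

Eqs. (3) and (4) give $e^{y[f]}=e^{\Lambda}Z_\infty$. Along each path we also have

$$Z_\infty=1+\sum_i\int Z_{t-}(e^{u_i(t)}-1)\,dM_i(t).$$

Taking the coefficient of $\zeta_1\cdots\zeta_r$ gives

$$F=\langle F\rangle+\sum_i\int H_{i,t}\,dM_i(t),$$

where $H_{i,t}$ is the corresponding coefficient of $e^\Lambda Z_{t-}(e^{u_i(t)}-1)$.

The Taylor coefficients of $\log Z_{t-}$ are affine in the spikes before $t$, with moments bounded uniformly in $t$. Those of $e^u-1$ are filters, and the constant coefficient vanishes. So $H_{i,t}$ has degree at most $r-1$, and $\|H_{i,t}\|_4$ is bounded in $t$ with

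$$\int\|H_{i,t}\|_4\,dt\le C\prod_l(|g_l|_1+|g_l|_\infty). \tag{7}$$

Shift $H_{i,t}$ by $-t$ and integrate over $t$. The result $q_i^F$ lies in the $L^4$ closure of $\mathcal Q_{p-1}$. The martingale isometry and stationarity give

$$\sigma^2(F)=\sum_i\langle\nu_i(q_i^F)^2\rangle.$$

Next, Eq. (3) gives $\partial_\theta u=\mathcal R_u\dot{\mathcal T}(e^u-1)$. Hence $\partial_\theta\Lambda=\sum_i\int(e^{u_i(t)}-1)\langle\dot\nu_i(t)\rangle_f\,dt$, that is,

$$\partial_\theta\langle e^{y[f]}\rangle=e^\Lambda\sum_i\int(e^{u_i(t)}-1)\langle Z_\infty\dot\nu_i(t)\rangle\,dt.$$

Each Taylor coefficient of $Z$ is a square-integrable martingale, so $Z_\infty$ can be replaced by $Z_{t-}$. Thus $\partial_\theta\langle F\rangle=\sum_i\langle\dot\nu_iq_i^F\rangle$. The construction is linear in $F$, and for every $F\in\mathcal M_p$ we obtain

$$2\,\partial_\theta\langle F\rangle-\sigma^2(F)=I-\sum_i\big\langle\nu_i(\dot\nu_i/\nu_i-q_i^F)^2\big\rangle.$$

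It remains to show that the vectors $q^F$ approximate every vector with entries in $\mathcal Q_{p-1}$. By truncation, it suffices to treat one entry $q$ with compactly supported filters. The statistic $F=\delta^{-1}q\int_0^\delta dM_i$ has degree at most $p$. For this statistic, $q_j^F=0$ when $j\ne i$, and

$$q_i^F=\frac1\delta\int_0^\delta q(-t)\,dt\longrightarrow q\quad\text{in }L^4\text{ as }\delta\to0.$$

The filter of $\int_0^\delta dM_i$ tends to zero at infinity. By Eq. (7), it can be truncated to compact support with arbitrarily small error. $\square$

### 2.1 Single neuron with self-connection

We begin with a case that can be solved completely. Write $(a)_k=a(a+1)\cdots(a+k-1)$.

**Theorem 1 (Exact information at every order).** Consider one neuron with $\epsilon=w\mathbf 1_{(0,1]}$, where $0<w<1$, and let $\theta=\lambda$. Then

$$I_p=\frac{1-w}{\lambda}\sum_{k=0}^{p-1}\frac{k!\,w^k}{(1+\lambda/w)_k}, \tag{8}$$

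and $I$ is the sum of the full series. In particular, $(I-I_p)^{1/p}\to w$. As $w\uparrow1$ with $\lambda$ fixed:

1. If $\lambda>1$, then $I_p/I\to1-p!/(\lambda)_p$ for every $p$.
2. If $\lambda\le1$, then $I_p/I\to0$ for every $p$.
3. If $\lambda<1$ and $p(1-w)\to x$, then $I_p/I\to\Gamma(1-\lambda)^{-1}\int_0^xs^{-\lambda}e^{-s}\,ds$.

**Proof of Theorem 1:** Put $a=\lambda/w$ and let $J$ count the spikes in $[-1,0)$, so that $\nu=w(a+J)$. We first show that conditioning on $J$ does not raise the degree of a polynomial in the past.

Take filters $g_l$ supported in $t<0$, and let $f=\sum_l\zeta_lg_l+(\log z)\mathbf 1_{[-1,0)}$, with $\zeta$ near $0$ and $z$ near $1$. Set

$$U(t)=\exp\Big(-w\int_t^\infty(e^u-1)\,ds\Big).$$

Eq. (3) reads $e^{u(t)}=e^{f(t)}U(t+1)/U(t)$. It therefore becomes the linear delay equation

$$U'(t)=w\big(e^{f(t)}U(t+1)-U(t)\big),\qquad U(t)=1\text{ for }t\ge0.$$

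The variable $z$ appears only on $[-1,0)$, where $U(t+1)=1$. Hence $U$ is affine in $z$, and Eq. (4) gives

$$\big\langle z^Je^{\sum_l\zeta_ly[g_l]}\big\rangle=U(-\infty)^{-a}=\big(\alpha(\zeta)-z\beta(\zeta)\big)^{-a},$$

with $\alpha$ and $\beta$ analytic. Normalization and $\langle J\rangle=\lambda/(1-w)$ give $\alpha(0)=1/(1-w)$ and $\beta(0)=w/(1-w)$. Comparing powers of $z$, we find

$$\Pr(J=j)=(1-w)^a\frac{(a)_j}{j!}w^j,\qquad \big\langle e^{\sum_l\zeta_ly[g_l]}\,\big|\,J\big\rangle=\Big(\frac{\alpha(0)}{\alpha(\zeta)}\Big)^a\Big(\frac{\beta(\zeta)}{w\,\alpha(\zeta)}\Big)^J.$$

A derivative of order $r$ at $\zeta=0$ is a polynomial of degree at most $r$ in $J$, as claimed. Replacing $q$ by $\langle q|J\rangle$ cannot increase the error in Eq. (6). We may therefore restrict that infimum to polynomials in $J$.

Define the Meixner polynomials $\phi_k$ by

$$G_t=\sum_k\phi_k(J)t^k=(1-t/w)^J(1-t)^{-J-a-1}.$$

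Summing over the law of $J$ gives

$$\langle G_t\rangle=\frac1{1-t},\qquad \langle\nu G_tG_s\rangle=\frac{\lambda}{1-w}\Big(1-\frac{ts}{w}\Big)^{-a-1}.$$

So the $\phi_k$ are orthogonal for the weight $\nu$, with $\langle\phi_k\rangle=1$ and $\langle\nu\phi_k^2\rangle=\frac{\lambda}{1-w}\frac{(a+1)_k}{k!\,w^k}$. They are complete because $J$ has an exponential moment. Projecting $1/\nu$ onto them proves Eq. (8) and the formula for $I$.

As $w\uparrow1$, the terms of the series increase to $k!/(1+\lambda)_k\sim\Gamma(1+\lambda)k^{-\lambda}$. Their sum diverges for $\lambda\le1$, which proves statement 2. Statement 1 follows from the telescoping identity

$$\frac{\lambda-1}{\lambda}\,\frac{k!}{(1+\lambda)_k}=\frac{k!}{(\lambda)_k}-\frac{(k+1)!}{(\lambda)_{k+1}}.$$

For statement 3, use $k!/(1+a)_k\sim\Gamma(1+a)k^{-a}$, uniformly for $a$ near $\lambda$, and pass to Riemann sums in $s=k(1-w)$. $\square$

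**Example 1.** When $\lambda=w$, Eq. (8) gives $I_p/I=\big(\sum_{k=1}^pw^k/k\big)/|\log(1-w)|$. At $w=0.9$, the rate and the entire autocorrelogram together retain about 57% of the information on the drive.

### 2.2 Network of arbitrary size

The general upper bounds rest on a form of Euler summation for the inclusion–exclusion formula. It is related in spirit to the approximations of Linial and Nisan (1990).

**Property 2.** Let $b>0$ and let $J\ge0$ be an integer. There is a linear combination $P$ of the elementary symmetric polynomials of degrees $0,\dots,J$ such that, for every summable sequence $a_k\in[0,1]$,

$$\Big|\prod_k(1-a_k)-P(a)\Big|\le\frac{(1+b)^{-J}}{b}\prod_k(1+ba_k). \tag{9}$$

**Proof of Property 2:** Put $r=1+b$ and $v(\zeta)=(1-\zeta)/(1-\zeta/r^2)$. Then $v(0)=1$, $v(1)=0$, and $|v|=r$ on the circle $|\zeta|=r$. The function

$$\Phi(\zeta)=\prod_k\big(1-a_k+a_kv(\zeta)\big)$$

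is analytic on the closed disc and bounded there by $\prod_k(1+ba_k)$. Since $v-1=O(\zeta)$, its coefficient of $\zeta^l$ involves only elementary symmetric polynomials of degree at most $l$. Let $P$ be the sum of the coefficients with $l\le J$. Cauchy's estimate and $\sum_{l>J}r^{-l}=r^{-J}/b$ bound $|\Phi(1)-P|$ as stated. $\square$

**Theorem 2 (Uniform efficiency of moments).** There is an absolute constant $C_0$ such that every network in Definition 1, with any parametrization as above, satisfies

$$0\le I-I_p\le(2Km)^{C_0}\exp\Big(-\frac{p}{25K^3m\kappa}\Big)\,I. \tag{10}$$

**Proof of Theorem 2:** We may assume $p\ge2$. We bound each term of Eq. (6) separately. Fix $i$, and write $\nu=\nu_i=\lambda_i+y[h]$, where $h_j(t)=\epsilon_{ij}(-t)$. Put $A=\dot\nu_i$ and $b=1/(25K^3m\kappa)$. Let $\mathrm{dist}$ denote the distance to $\mathcal Q_{p-1}$ in the norm $\langle\nu X^2\rangle^{1/2}$.

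For $s>0$, define the filter $a_s=1-e^{-sh}$. With the product running over past spikes,

$$\frac1\nu=\int_0^\infty e^{-s\lambda_i}\prod(1-a_s)\,ds. \tag{11}$$

Apply Property 2 with $J=p-2$. By Newton's identities, $P$ has degree at most $p-2$ in the power sums $y[a_s^l]$. Hence $AP\in\mathcal Q_{p-1}$, and Minkowski's inequality gives

$$\mathrm{dist}(A/\nu)\le\frac{(1+b)^{2-p}}{b}\int_0^\infty e^{-s/K}\big\langle\nu A^2e^{2by[a_s]}\big\rangle^{1/2}ds. \tag{12}$$

We have $\nu\le(2K/b)e^{by[h]/K}$. The filter $f=b(2a_s+h/K)$ lies between $0$ and $3b\mathbf 1_{[-\tau,0)}$, so it is small. Moreover $|f|_1\le b(2Ks+1)$, whence $\Lambda(f)\le1+s/K$. Property 1 now yields

$$\big\langle\nu A^2e^{2by[a_s]}\big\rangle\le\frac{2KB}{b}(2+s)\,e^{1+s/K}\langle A^2\rangle.$$

Substitution in Eq. (12) gives, with an absolute constant $C$,

$$\mathrm{dist}(A/\nu)^2\le CK^4Bb^{-3}(1+b)^{-2p}\langle A^2\rangle.$$

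To compare $\langle A^2\rangle$ with the information, use $1/\nu\ge(b/K)e^{-b\nu/K}$ and the small filter $-bh/K$. Property 1, Jensen's inequality and $\langle\nu\rangle\le Km$ give

$$\langle A^2/\nu\rangle\ge\frac bK\,e^{-bm}\,\frac{\langle A^2\rangle}{2B}.$$

Both $B$ and $1/b$ are bounded by fixed powers of $2Km$. Also $bm\le1$ and $(1+b)^{-2p}\le e^{-bp}$. Summing over $i$ proves Eq. (10). $\square$

**Remark 2.** For fixed $K$, an order $p=O(m\kappa\log(2m/\delta))$ achieves efficiency $1-\delta$. This does not depend on the number of neurons or parameters, and power-law kernels are allowed. For the neuron of Theorem 1, $m=1/(1-w)$ and $\kappa\le e$. The factor $1/m$ in the exponent of Eq. (10) is therefore of the right order as $w\uparrow1$.

### 2.3 Feedforward and recurrent connectivity

**Definition 3 (Depth).** Draw an edge $j\to i$ when $W_{ij}>0$. The *depth* $D$ of neuron $i$ is the supremum of the lengths of directed walks ending at $i$. Thus $D=\infty$ exactly when $i$ lies on a loop or downstream of one.

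**Theorem 3 (The depth sets the rate).** Fix a network as in Definition 1. Let $\theta=\lambda_i$, and let $D\ge1$ be the depth of $i$.

1. If $D=\infty$, then $e^{-Cp}\le I-I_p\le Ce^{-cp}$ for all $p\ge1$.
2. If $D<\infty$ and $\tau<\infty$, then $\log(I-I_p)=-p\log^{(D)}p+O(p)$ as $p\to\infty$.

The constants depend on the network.

**Proof of Theorem 3:** We keep the notation of the previous proof. Here $A=1$ and $I-I_p=\mathrm{dist}(1/\nu)^2$.

*Upper bounds.* The first case follows from Theorem 2. In the second case, let $N$ count the spikes fired in $[-\tau,0)$ by the neurons presynaptic to $i$. Then $\nu\le K2^N$. Eqs. (9) and (11), with any $b\ge1$ and $x=2(1+b)^2$, give

$$I-I_p\le C(x/2)^{1-p}\langle x^N\rangle.$$

We compute $\langle x^N\rangle$ from the branching recursion (3), which now terminates. If the longest walk from $j$ to $i$ has length $l\ge1$, then $e^{u_j}\le x_l$, where $x_1=x$ and $x_{l+1}=xe^{Cx_l}$. All other $u_j$ vanish, and $u$ is supported in $[-D\tau,0]$. Therefore

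$$\log\langle x^N\rangle\le Cx_D\le C\exp^{(D-1)}(C'x),$$

where the zeroth iterate is the identity. The choice $x=\log^{(D-1)}(p)/C'$ gives the upper bound.

*Lower bound in terms of bursts.* Take a walk $j_0\to\dots\to j_r\to i$. Choose a bounded set $S\subset(-\infty,0)$ of positive measure on which $h_{j_r}\ge h_0>0$. Count spontaneous spikes as generation $0$. Mark the spikes of neuron $j_r$ in $S$ that belong to generation $r$ and have no children.

Let $\mathcal G$ describe all unmarked spikes and their genealogy. Given $\mathcal G$, the marked spikes form a Poisson process. Write $J$ for their number and $\mu$ for its conditional mean. Let $\bar a_s$ be the mean of $a_s$ at one marked spike, and let $\nu^0\le\nu$ be the intensity without the marked spikes.

The Charlier polynomials are defined by $\sum_k\chi_k(J)t^k/k!=(1+t)^Je^{-t\mu}$. They are conditionally orthogonal, with

$$\langle\chi_p^2|\mathcal G\rangle=p!\,\mu^p,\qquad \langle\chi_p(1-a)^J|\mathcal G\rangle=(-\mu a)^pe^{-\mu a}.$$

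For $q\in\mathcal Q_{p-1}$, the mean $\langle q|\mathcal G,J\rangle$ is a polynomial in $J$ of degree less than $p$. Hence $\langle\chi_pq|\mathcal G\rangle=0$. The Cauchy–Schwarz inequality and Eq. (11) give

$$\big\langle(1/\nu-q)^2\big|\mathcal G\big\rangle\ge\frac{\mu^p}{p!}\Big(\int_0^\infty\bar a_s^{\,p}e^{-s\nu^0-\mu\bar a_s}ds\Big)^2\ge\frac{(c\mu)^p}{p!}e^{-4\nu^0-2\mu}.$$

The last step keeps only $s\in[1,2]$, where $\bar a_s\ge1-e^{-h_0}$.

By Property 1, $\nu$ and the total spike count in $S$ have exponential moments. By Jensen's inequality so does $\mu$, uniformly in $r$. Suppose that $\Pr(\mu\ge ck)\ge e^{-Cp}$. For $C_1$ large, the event $\nu^0+\mu>C_1p$ has probability at most $e^{-Cp}/2$. Since $\nu\ge\lambda_i$, we conclude that

$$\Pr(\mu\ge ck)\ge e^{-Cp}\quad\Longrightarrow\quad I-I_p\ge(k/p)^pe^{-C'p}. \tag{13}$$

If $D=1$, take $r=0$. Then $\mu$ is a positive constant, and $k=1$ proves the claim.

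*Construction of bursts.* Let $r\ge1$. The function $s\mapsto\int_S\epsilon_{j_rj_{r-1}}(t-s)\,dt$ is continuous and non-zero. It is therefore bounded below on an interval $S_{r-1}$ of some length $\delta>0$.

Every non-zero kernel has a lag $d$ with positive mass in both $(d-\delta/2,d)$ and $(d,d+\delta/2)$. Translating backwards by these lags produces intervals $S_{r-2},\dots,S_0$ of length $\delta$. Each spike of $j_l$ in $S_l$ then has, on average, at least $c$ children of neuron $j_{l+1}$ in $S_{l+1}$. Once the last two edges are fixed, $c$ does not depend on the walk.

Let $N_l$ count the spikes of $j_l$ in $S_l$ that belong to generation $l$. Then $\mu\ge cN_{r-1}$. Given the earlier generations, $N_{l+1}$ is Poisson with mean at least $cN_l$. For $1\le k'\le k$, this implies

$$\Pr(N_0\ge k)\ge(c/k)^k,\qquad \Pr(N_{l+1}\ge k)\ge(ck'/k)^k\Pr(N_l\ge k'). \tag{14}$$

If $D=\infty$, there are arbitrarily long walks with the same last two edges. Doubling at each step in Eq. (14) gives $\Pr(N_l\ge2^l)\ge e^{-C2^l}$. Choose $r$ with $p\le2^{r-1}<2p$, and apply Eq. (13) with $k=p$.

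If $2\le D<\infty$, put $\ell_0(k)=k$ and $\ell_{l+1}=1+\log\ell_l$. Taking $k'=\lceil k/\ell_{l+1}(k)\rceil$ in Eq. (14) shows by induction that

$$\Pr(N_l\ge k)\ge\exp\big(-C_l\,k\,\ell_{l+1}(k)\big).$$

Apply Eq. (13) with $r=D-1$ and $k=\lceil p/\ell_{D-1}(p)\rceil$. Since $\log\ell_{D-1}(p)=\log^{(D)}p+O(1)$, the lower bound follows. $\square$

## 3 Hidden neurons and correlated inputs

From now on, $y$ denotes only the recorded spikes. Each cascade leaves a finite, possibly empty, set of spikes in the recording. So does each event of an input that emits correlated groups of spikes at Poisson times. We use only this structure.

**Definition 4 (Regular cluster recording).** A *pattern* $\omega$ is a finite non-empty collection of recorded spikes, the first of which is at time zero. It has size $|\omega|$ and duration $d(\omega)$. A *cluster recording* is the superposition of patterns $\omega$ shifted by times $t$, where the pairs $(t,\omega)$ form a Poisson process $\eta$ with intensity $dt\,\pi_\theta(d\omega)$.

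The recording is *regular* at $\theta$ if $\sqrt{|\omega|\pi_\theta}$ is differentiable in quadratic mean, with derivative $\frac12s(\omega)\sqrt{|\omega|\pi_\theta}$, and if there are $K$ and $0<\alpha\le1$ such that

$$\int s^8\,d\pi_\theta\le K,\qquad \int e^{2\alpha(|\omega|+d(\omega))}\,d\pi_{\theta'}\le K\quad\text{for all }\theta'\text{ near }\theta. \tag{15}$$

The Appendix verifies these conditions for smoothly parametrized networks with exponentially decaying kernels. It allows feedback through hidden neurons, correlated inputs, and missed, mislabelled or jittered spikes. In this section, constants depend only on $\alpha$ and $K$.

Let $S$ be the centred sum of $s(\omega)$ over the patterns that start in $[0,1)$. Eq. (15) bounds its first eight cumulants, so $\|S\|_8\le C$. Let $\mathcal G_L$ be the recording on $[-L,L]$, for an integer $L\ge1$, and put

$$\psi=\langle S\,|\,y\rangle,\qquad \psi_L=\langle S\,|\,\mathcal G_L\rangle.$$

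We first show that $\psi$ is almost local. The exchange of two copies used below is in the spirit of van den Berg (1993).

**Property 3.** For a regular cluster recording, $\|\psi-\psi_L\|_4\le Ce^{-cL}$.

**Proof of Property 3:** The *span* of $(t,\omega)$ is $[t,t+d(\omega)]$. Call an integer $k$ a *cut* if it lies in no span. Call it *quiet* if no spike is recorded in $[k-R,k+R]$. Choose $R$ so that $\int_{d>2R}d(\omega)\,\pi(d\omega)\le1/4$.

*Most quiet times are cuts.* An integer is quiet with probability at least $\exp(-2R\int|\omega|\,d\pi)$, hence at least some $\rho=\rho(\alpha,K)>0$. Conditioning on quietness leaves unchanged the patterns that have no spike in the window. Such a pattern can span $k$ only if $d>2R$. A quiet integer is therefore a cut with probability at least $3/4$.

Let $U_k$ equal $1$ at quiet cuts, $-1$ at other quiet integers, and $0$ elsewhere. Then $\langle U_k\rangle\ge\rho/2$. We claim that, for any $N$ consecutive integers,

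$$\Pr\Big(\sum_kU_k\le0\Big)\le Ce^{-cN}. \tag{16}$$

Define $U_k^0$ in the same way after deleting the patterns with $d>d_0$. For each deleted pattern, count those of the $N$ integers that lie within distance $R$ of its span. Let $X$ be the sum of these counts. Then $\sum_k|U_k-U_k^0|\le2X$. The Poisson exponential formula and $e^x-1\le xe^x$ give

$$\log\langle e^{\alpha X}\rangle\le\alpha N\int_{d>d_0}(d+2R)e^{\alpha(d+2R+1)}\,\pi(d\omega)\le\frac{\alpha\rho N}{20}$$

for $d_0$ large enough. Hence $\Pr(X>\rho N/10)\le e^{-cN}$ and $\sum_k\langle U_k^0\rangle\ge2\rho N/5$.

The $U_k^0$ are bounded and have a finite range of dependence. Hoeffding's inequality, applied on residue classes, gives $\Pr(\sum_kU_k^0\le\rho N/5)\le Ce^{-cN}$. This proves Eq. (16).

*Exchange between common cuts.* Let $\eta$ and $\eta'$ be conditionally independent copies given $\mathcal G_L$. They have the same quiet integers in $[-L+R,-1]$ and in $[2,L-R]$. If more than half of these are cuts for each copy, some cut is common to both. By Eq. (16), the event $E$ that there is a common cut in each of $[-L,-1]$ and $[2,L]$ has probability at least $1-Ce^{-cL}$.

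Fix integers $k_-\in[-L,-1]$ and $k_+\in[2,L]$. Split each copy into the patterns whose span lies inside $(k_-,k_+)$, those whose span avoids $[k_-,k_+]$, and the rest. Within one copy, these three parts are independent. When the third is empty, the recording inside the interval depends only on the first part, and the recording outside only on the second.

Condition on $\mathcal G_L$ and on $k_\pm$ being cuts for both copies. The two inside parts are then independent with the same law, and independent of the outside parts. Exchanging them preserves the joint law. It also preserves the set of common cuts and the entire recording $y$ of $\eta$, while it exchanges $S$ and $S'$.

Now partition $E$ according to the innermost common cuts. For every bounded $\Phi(y)$, the exchange shows that $\langle(S-S')\Phi\mathbf 1_E\rangle=0$. Since $\langle S'\Phi\rangle=\langle\psi_L\Phi\rangle$, we obtain

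$$|\langle(\psi-\psi_L)\Phi\rangle|=|\langle(S-S')\Phi\mathbf 1_{E^c}\rangle|\le2\|S\|_8\Pr(E^c)^{1/8}\|\Phi\|_{4/3}.$$

Duality completes the proof. $\square$

The function $\psi_L$ need not be smooth in the spike times. Because spikes are discrete, it can still be approximated with a degree proportional to $L$.

**Property 4.** There is a centred $G_L\in\mathcal M_{\lceil CL\rceil}$, depending only on the recording in $[-L,L]$, such that $\|\psi_L-G_L\|_4\le Ce^{-L}$.

**Proof of Property 4:** Let $N$ be the spike count in $[-L,L]$. The Poisson exponential formula gives $\langle e^{\alpha N}\rangle\le e^{CL}$. Put

$$F=\psi_L\mathbf 1\{|\psi_L|\le e^L,\ N\le M\},$$

where $M$ is a large integer multiple of $L$. Since $\|\psi_L\|_8\le C$, the inequalities of Hölder and Markov give $\|\psi_L-F\|_4\le Ce^{-L}$.

Choose a version of $F$ bounded by $e^L$ on all configurations. Let $F_j$ be the sum of its values over all $j$-element subcollections of the spikes in the window. Then

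$$F=\sum_{j\le M}F_j\,\mathbf 1\{N=j\},\qquad |F_j|\le e^L\binom Nj.$$

Apply Property 2 with $b=\alpha/8$ to a sequence of $l$ ones. This gives a polynomial $Q$ of degree at most $J$ with

$$|Q(l)-\mathbf 1\{l=0\}|\le b^{-1}(1+b)^{l-J}\qquad(l=0,1,2,\dots).$$

Put $G=\sum_{j\le M}F_j\,Q(N-j)$. Since $\sum_{j\le M}\binom Nj\le b^{-M}(1+b)^N$,

$$|F-G|\le e^Lb^{-M-1}(1+b)^{2N-J}.$$

The $L^4$ norm of the right-hand side is at most $e^{CL}(1+b)^{-J}$. This is below $e^{-L}$ when $J$ is a large multiple of $L$.

By inclusion–exclusion over coinciding spikes, $G$ is a finite sum of integrals of bounded kernels against products of at most $M+J$ spike trains. The monotone class theorem approximates these integrals in $L^4$ by polynomials of the same degree, with filters supported in $[-L,L]$. Centring at most doubles the error, because $\langle\psi_L\rangle=0$. $\square$

**Theorem 4 (Geometric decay for partial recordings).** Let $\Sigma_T$ be the score of a regular cluster recording on $[0,T]$. Then $I=\lim_{T\to\infty}\langle\Sigma_T^2\rangle/T$ exists, and

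$$0\le I-I_p\le Ce^{-cp}.$$

Moreover, for each $p$ there is a centred $G\in\mathcal M_p$ such that, for all $T$,

$$\Big\|\Sigma_T-\int_0^TG(t)\,dt\Big\|_2\le C\big(1+\sqrt T\,e^{-cp}\big). \tag{17}$$

The constants depend only on $\alpha$ and $K$ in Eq. (15).

**Proof of Theorem 4:** We use two standard facts about differentiability in quadratic mean. It is preserved by measurable maps, and the new score is the conditional mean of the old one (Le Cam and Yang 1988). Also, for a statistic with locally bounded second moment, the derivative of its mean is its covariance with the score.

The patterns with a spike in $[0,T]$ form a finite Poisson process. For a given $\omega$, the admissible starting times have measure at most $T|\omega|$. This process is thus differentiable in quadratic mean, and its score is the centred sum of $s$ over its points. That sum differs from $\int_0^TS(t)\,dt$ by a variable of variance at most $\int s^2(2+d)\,\pi(d\omega)\le C$.

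Condition on the recording in $[0,T]$. By Property 3, the conditional mean of $S(t)$ is within $Ce^{-c\min(t,T-t)}$ of $\psi(t)$ in $L^2$. Hence

$$\Big\|\Sigma_T-\int_0^T\psi(t)\,dt\Big\|_2\le C. \tag{18}$$

The recordings on the two sides of a gap of length $r$ become independent once the patterns spanning the gap are deleted. Such a pattern exists with probability at most $Ce^{-cr}$, so the strong mixing coefficient satisfies a bound of the same form. By Davydov's (1968) inequality, a covariance is at most a constant times the square root of this coefficient times the two $L^4$ norms. For every $\mathcal G_L$-measurable $F$, it follows that

$$\mathrm{Var}\int_0^TF(t)\,dt\le CTL\|F\|_4^2. \tag{19}$$

Put $G_0=0$. By Properties 3 and 4,

$$\psi-G_L=\sum_{l\ge L}(G_{l+1}-G_l),\qquad \|G_{l+1}-G_l\|_4\le Ce^{-cl}.$$

Apply Eq. (19) to each term and combine with Eq. (18). Taking $G=G_L$, with $L$ the integer part of a small multiple of $p$, proves Eq. (17).

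By Eq. (17), the upper and lower limits of $\|\Sigma_T\|_2/\sqrt T$ are both within $Ce^{-cp}$ of $\sigma(G)$. As $p$ is arbitrary, $I$ exists. If $F\in\mathcal M_p$ depends on the window $[-r,r]$, then

$$(T-2r)\,\partial_\theta\langle F\rangle=\mathrm{Cov}\Big(\Sigma_T,\int_r^{T-r}F(t)\,dt\Big).$$

Consequently,

$$\lim_{T\to\infty}\frac1T\mathrm{Var}\Big(\Sigma_T-\int_0^TF(t)\,dt\Big)=I-2\,\partial_\theta\langle F\rangle+\sigma^2(F).$$

The left-hand side is non-negative for every $F$, and at most $Ce^{-cp}$ for $F=G$. Eq. (2) concludes the proof. $\square$

When Theorems 2 and 4 both apply, their definitions of $I$ agree, since both equal $\lim_pI_p$. Theorem 3 then shows that the geometric rate in Theorem 4 cannot be improved in general. Unlike Eq. (10), Theorem 4 bounds the absolute loss. With hidden neurons, the relative loss can equal one up to any given order.

**Example 2 (Information that first appears at order $p+1$).** Let $p+1$ hidden Poisson neurons drive one recorded neuron through the kernels $k\gamma$, where $k=1,\dots,p+1$ and $\gamma(t)=e^{-t}\mathbf 1_{t>0}$. Give them the rates $\mu_k=1+\theta(-1)^k\binom{p+1}k$. Their contribution to the factorial cumulant of order $r$ is

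$$\Big(\sum_k\mu_kk^r\Big)\int\prod_{l=1}^r\gamma(t_l-s)\,ds.$$

The coefficient of $\theta$ vanishes for $1\le r\le p$, but not for $r=p+1$. At $\theta=0$, we therefore have $I_p=0<I_{p+1}$.

## 4 Discussion

High-order moments are useful for estimating linear Hawkes networks, and their contribution can be quantified. For the drive of a neuron that receives a connection in a fully recorded network, no finite order captures all the information (Theorem 3). However, under the assumptions of Theorem 2 or Theorem 4, the order needed grows at most logarithmically with the required precision. Eq. (17) also shows that the score of a partial recording, which has no explicit form, is close to a combination of empirical moments.

Whether pairwise statistics are adequate depends on the regime. Theorem 1 gives a threshold near criticality. Above one spontaneous spike per kernel duration, low orders keep a positive share of the information on the drive. Below it, that information moves to orders of size $1/(1-w)$. The proof of Theorem 3 suggests the reason. The drive is best seen when the intensity is low, whereas polynomial statistics are dominated by bursts, and loops make large bursts far more likely than feedforward chains do.

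The results have three main limitations. First, $I_p$ measures asymptotic efficiency, and we do not bound the recording length or the computation needed to approach it. Second, the constants in Theorem 4 involve the probability that all recorded neurons are silent together, so they deteriorate for large recorded populations. We do not know whether that is unavoidable. Third, the proofs use the branching structure, and so do not cover inhibition, refractoriness or inputs outside the Poisson-cluster class.

## Appendix

**Property 5.** Consider a finite linear Hawkes network with non-negative kernels, drives $\lambda_i\ge0$ and spectral radius less than one. It may receive, through afferent kernels $\gamma$, a Poisson-cluster input with pattern density $\pi^x_\theta$. Any subset of the neurons is recorded. Spikes may be independently missed, mislabelled or jittered by a mechanism that does not depend on $\theta$, and the jitter has an exponential moment. Assume the following, uniformly near $\theta$:

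- The kernels are bounded by $Ce^{-ct}$, and $\pi^x$ satisfies the second bound in Eq. (15).
- Each of $\lambda_i$, $\epsilon_{ij}(t)$, $\gamma_{ik}(t)$ and $\pi^x(\omega)$ either vanishes for all $\theta$, or is positive and continuously differentiable in $\theta$.
- Their logarithmic derivatives are bounded by polynomials in $t$, or in $|\omega|+d(\omega)$ for the input.

Then the recording is a regular cluster recording.

**Proof of Property 5:** A complete cascade consists of a spontaneous spike or an input pattern, all its descendants, and the recording marks. Let $\ell$ be the sum of its number of spikes, the duration of its input pattern, all parent–child delays and all absolute jitters. The recorded pattern satisfies $|\omega|+d(\omega)\le\ell$.

Let $u_j$ be the logarithm of the exponential moment, with exponent $a$, of the contribution to $\ell$ from the descendants of a spike of $j$. It is at most the increasing limit, starting from zero, of the iteration

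$$u_j\mapsto\sum_i\int\epsilon_{ij}(t)\big(c_ae^{at+u_i}-1\big)\,dt,$$

where $c_a\downarrow1$ as $a\downarrow0$. Choose a positive vector $v$ with $\sum_iv_iW_{ij}<v_j$ for all $j$. For small $\delta$, and then small $a$, the iteration maps $\delta v$ below itself, uniformly near $\theta$. Thus $u\le\delta v$. Each input spike then contributes a factor arbitrarily close to one, which the exponential moment of $\pi^x$ absorbs. So $\ell$ has a uniformly bounded exponential moment.

The density of a complete cascade is a product. It has one factor for the root, one kernel value for each parent–child pair, the factor $\exp(-\text{total outgoing weight})$ for each spike, and factors for the marks. Its logarithmic derivative is therefore bounded by a polynomial in $\ell$, and has moments of all orders.

Multiply this density by $|\omega|$. Its square root is continuously differentiable in $\theta$. The integral of the squared derivative is continuous, by Scheffé's lemma and uniform integrability. These two properties imply differentiability in quadratic mean (van der Vaart 1998, proof of Lemma 7.6).

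Finally, map each cascade with a recorded spike to its pattern. Moving the origin to the first recorded spike preserves the measure $dt$. The map preserves differentiability and replaces the score by a conditional mean, so Jensen's inequality gives the first bound in Eq. (15). $\square$
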